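# Optimal Multiplication Counts for the Second-Order Partial Derivatives of Rigid-Body Inverse Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order partial derivatives of inverse dynamics can be computed in $O(Nd^2)$ operations for a tree of $N$ bodies and depth $d$. The algorithm of Singh, Russell and Wensing, as printed, spends 96 multiplications on each triple of revolute joints along a path. We determine how many non-scalar multiplications are needed, even by code specialized to one robot. For every fixed-base revolute tree with distinct consecutive axes, and almost all inertial parameters, a triple costs 9, 7, 5 or 0, according to which of its first two joints are parallel to their parents. This count is optimal up to a factor $1+\varepsilon$ and an additive $O_\varepsilon(Nd)$. In particular, planar robots need only $O(Nd)$ multiplications. For serial chains of spherical joints with generic inertia, the optimal count is 10 per triple of degrees of freedom. When all operations are counted, we give an explicit algorithm with 84 per triple of revolute joints, down from 180, and prove that almost every serial revolute chain needs 21, up to lower-order terms.

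## I. Introduction

Second-order (SO) methods for trajectory optimization evaluate the SO partial derivatives of the robot dynamics at every time step. Singh, Russell and Wensing [1] gave analytical expressions for these derivatives of inverse dynamics (ID), with an $O(Nd^2)$ algorithm called IDSVA SO. Their later study [2] found it faster than chain-rule accumulation and automatic differentiation (AD). When only the product of the derivative tensor with a known vector is wanted, the tensor need not be formed [3]–[5]. This paper concerns the full tensor.

The order $Nd^2$ is forced by the number of entries, as Echeandia and Wensing [6] note for the Christoffel symbols. This does not say how much work an entry needs. Symmetries make some entries redundant [1], [7], and code written for one robot can exploit its geometry [8]. To our knowledge, no lower bound on the arithmetic cost of the full tensor goes beyond counting its entries.

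The main contribution of this paper is the optimal leading term for the number of multiplications (Theorems 1 and 2). We identify the linear identities among the entries, up to $O(Nd)$ of them, and prove by Fourier analysis that for almost all inertias there are no more. Two classical tools turn this into matching bounds. Linearly independent outputs need one multiplication each [9], and thin matrix products need little more than one multiplication per entry [10].

The algorithms that attain these bounds are asymptotic. However, the same identities give a simple algorithm with fewer operations than IDSVA SO. For almost every serial revolute chain, its leading term is within a factor of four of optimal (Theorem 3).

The following sections fix the model, derive the identities, and prove the bounds on multiplications. The explicit algorithm and the bound on total operations come last.

## II. Rigid-Body Dynamics Background

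**Rigid-Body Dynamics:** ID is the map $\tau=M(q)\ddot q+C(q,\dot q)\dot q+g(q)$. The *outputs* are the entries of
$$\frac{\partial^2\tau}{\partial q^2},\qquad \frac{\partial^2\tau}{\partial\dot q^2},\qquad \frac{\partial^2\tau}{\partial\dot q\,\partial q},\qquad \frac{\partial M}{\partial q}.$$
Joints are revolute and the base is fixed unless stated otherwise. For joints with several degrees of freedom (DoFs), we use the body-frame rates and Lie derivatives of Ref. [1].

**Connectivity:** Joint $l$ connects body $l$ to its parent $\lambda(l)$, and $k\prec j$ means that $k$ is a strict ancestor of $j$. Paths lead away from the base. A *triple* consists of joints $k\prec j\prec i$. An output vanishes unless its indices lie on one path. There are $O(Nd)$ remaining outputs with a repeated joint, and they cost $O(Nd)$ operations in total [1].

A joint is *parallel* if its axis is parallel to that of its parent joint, and we then orient the two axes alike. Every other joint, including each joint on the base, is *twisted*. A *run* is a twisted joint together with all descendants reached from it through parallel joints only.

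**Notation:** All vectors are expressed in the ground frame. The motion vector $\boldsymbol s_l=(\omega_l,v_l)$ of joint $l$ has unit direction $\omega_l$. We write $\partial_l=\partial/\partial q_l$ and $\partial^J=\prod_{l\in J}\partial_l$. The $\alpha$-th time derivative of $f$ is $f^{(\alpha)}$.

**Dynamics:** Let $x(q)$ be the position of a material point, with subscripts on $x$ denoting derivatives w.r.t. joint angles. For a triple, and a point in the subtree of $i$,
$$x_l=\omega_l\times x+v_l\quad(l=k,j,i),$$
$$x_{kj}=\omega_k\times x_j,\quad x_{ki}=\omega_k\times x_i,\quad x_{ji}=\omega_j\times x_i,\quad x_{kji}=\omega_k\times x_{ji}.\tag{1}$$
With gravitational acceleration $a_g$,
$$\tau_a=\int x_a\cdot(\ddot x-a_g)\,dm,\qquad M_{ab}=\int x_a\cdot x_b\,dm.\tag{2}$$

These integrals are linear in the ten inertial parameters of each body, so they also make sense for non-physical parameters. Suppose a fixed family of linear combinations of outputs is linearly independent, as functions of the state, for one choice of these parameters. Then some minor is a nonzero polynomial in the parameters, and the family is independent for *almost all* inertias. We may therefore test independence at any convenient inertia.

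**Cost:** A program is a sequence of arithmetic operations. Its inputs are $\dot q$, $\ddot q$ and the sines and cosines of the joint angles (the entries of the joint transforms for other joints). It may use any real constants, including constants that depend on the robot. This covers the arithmetic code produced by AD and by code generation.

Let $\mu$ be the least number of multiplications and divisions that compute all outputs when linear combinations with constant coefficients are free. Let $L$ be the least total number of operations when only copies and sign changes are free.

Every computed value is a linear combination of $1$, the inputs, and the results of the operations counted by $\mu$. Hence [9]
$$\mu\ \ge\ \dim\operatorname{span}_{\mathbb R}(\text{outputs})-O(N).\tag{3}$$

## III. Identities Among the Second-Order Derivatives

### A. Nine quantities per triple

Let $(a,b,c)$ be any ordering of a triple $k\prec j\prec i$. Differentiating Eq. 2 and using $\partial\ddot x/\partial\dot q_b=2\dot x_b$ gives
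$$\frac{\partial^2\tau_a}{\partial\dot q_b\partial\dot q_c}=2\Gamma_a,\qquad \partial_cM_{ab}=\Gamma_a+\Gamma_b,\qquad \Gamma_a:=\int x_a\cdot x_{bc}\,dm,\tag{4}$$
$$X_{ab}:=\frac{\partial^2\tau_a}{\partial\dot q_b\partial q_c}=2(U_a+V_b),\tag{5}$$
$$H_a:=\partial_b\partial_c\tau_a=\int\big[x_{abc}\cdot(\ddot x-a_g)+x_{ab}\cdot\ddot x_c+x_{ac}\cdot\ddot x_b+x_a\cdot\ddot x_{bc}\big]dm,\tag{6}$$
where $U_a=\int x_a\cdot\dot x_{bc}\,dm$ and $V_a=\int\dot x_a\cdot x_{bc}\,dm$. Only the subtree of $i$ contributes. These formulas imply
$$X_{ab}+X_{ba}=2\tfrac{d}{dt}\partial_cM_{ab},\qquad H_a-H_b=\tfrac12\tfrac{d}{dt}(X_{ab}-X_{ba}),\tag{7}$$
$$Z:=X_{ij}+X_{jk}+X_{ki}-X_{ji}-X_{kj}-X_{ik}=0.\tag{8}$$
Eqs. 7–8 are instances of the Helmholtz conditions for Lagrangian systems [11].

By Eq. 1, $\Gamma_j=-\Gamma_i$, which is the known reflective coupling [7]. Eq. 7 then gives $X_{ji}=-X_{ij}$. Up to sign and a factor of two, a triple therefore has the twelve outputs
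$$\Gamma_i,\ \ \Gamma_k,\ \ \Gamma_k\pm\Gamma_i,\ \ X_{ij},\ X_{jk},\ X_{kj},\ X_{ki},\ X_{ik},\ \ H_k,\ H_j,\ H_i.\tag{9}$$
IDSVA SO evaluates these twelve separately. With $D=X_{kj}-X_{ki}$ and $E=H_i-H_j$, Eq. 8 shows that they are linear combinations of the nine components of
$$\Phi_i=(\Gamma_i,\ \Gamma_k,\ X_{ij},\ D,\ E,\ X_{kj},\ H_k,\ X_{jk},\ H_j).$$
Setting $w_{li}=\int x_l\times x_i\,dm$ and substituting Eq. 1,
$$\Gamma_i=\omega_k\cdot w_{ji},\qquad \Gamma_k=-\omega_j\cdot w_{ki},\qquad X_{ij}=2\dot\omega_k\cdot w_{ji},$$
$$D=2\omega_k\cdot\!\int(x_i\times\dot x_j-x_j\times\dot x_i)\,dm,\qquad E=2\ddot\omega_k\cdot w_{ji}+2\dot\omega_k\cdot\dot w_{ji}.\tag{10}$$

Each component of $\Phi_i=\Phi_i(\boldsymbol s_k,\boldsymbol s_j)$ is a bilinear form in the 18-vectors $(\boldsymbol s_k,\dot{\boldsymbol s}_k,\ddot{\boldsymbol s}_k)$ and $(\boldsymbol s_j,\dot{\boldsymbol s}_j,\ddot{\boldsymbol s}_j)$. Its coefficients are determined by $(\boldsymbol s_i,\dot{\boldsymbol s}_i,\ddot{\boldsymbol s}_i)$ and the second moments of $(1,x,\dot x,\ddot x)$ over the subtree of $i$. One forward and one backward pass compute all of these in $O(N)$ operations.

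### B. Parallel axes

Put $\boldsymbol u_l=\boldsymbol s_l$ if $l$ is twisted, and $\boldsymbol u_l=\boldsymbol s_l-\boldsymbol s_{\lambda(l)}=(0,t_l)$ if $l$ is parallel. The vector $t_l$ is fixed in body $\lambda(l)$ and perpendicular to $\omega_l$. It is nonzero when the two axes are distinct lines. Define
$$G_i=\int x_i\,dm,\qquad [\alpha\beta\gamma]=\det\big(\omega^{(\alpha)},t^{(\beta)},G_i^{(\gamma)}\big).$$
There are four cases for $\Phi_i(\boldsymbol u_k,\boldsymbol u_j)$.

**Case A** (both twisted): There are **nine** components.

**Case B** ($k$ twisted, $j$ parallel): Take $\omega=\omega_k$ and $t=t_j$. In Eq. 1, $x_j$ becomes $t$, while $x_{ji}$ and $x_{kji}$ become zero. Thus
$$\Gamma_i=[000],\quad \Gamma_k=0,\quad X_{ij}=2[100],\quad X_{kj}=-2[010],$$
$$D=-2[010]-2[001],\qquad X_{jk}=-2[100]-2[001],$$
$$E=2[200]+2[110]+2[101],\quad H_j=-[200]-2[101],\quad H_k=[002]-[020].$$
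Dropping $\Gamma_k$ and $X_{jk}=D-X_{kj}-X_{ij}$ leaves **seven** components.

**Case C** ($k$ parallel, $j$ twisted): Take $\omega=\omega_j$ and $t=t_k$. Then $\Gamma_i=X_{ij}=D=E=0$, which leaves **five** components:
$$\Gamma_k=-[000],\quad X_{jk}=-2[010],\quad X_{kj}=-2[100]-2[001],$$
$$H_j=-[020],\qquad H_k=-[200]-2[101]-[002].$$

**Case D** (both parallel): All components vanish.

In Cases B and C, the retained components are linearly independent as formal combinations of brackets.

## IV. The Number of Multiplications

### A. Statements

Let $T_A$, $T_B$ and $T_C$ count the triples in Cases A, B and C, and let
$$W=9\,T_A+7\,T_B+5\,T_C.$$

**Theorem 1.** *Consider a fixed-base revolute tree in which no joint has the same axis line as its parent.*

*(a) For all inertial parameters and every $\varepsilon>0$, $\ \mu\le(1+\varepsilon)W+O_\varepsilon(Nd)$.*

*(b) For almost all inertial parameters, the outputs span a space of dimension $W\pm O(Nd)$, and $\mu\ge W-O(Nd)$.*

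For general joints, let $T$ count the ways to choose a triple and one DoF from each of its joints.

**Theorem 2.** *(a) For every tree with the Lie-group joints of Ref. [1] and every $\varepsilon>0$, $\ \mu\le(10+\varepsilon)T+O_\varepsilon(Nd)$.*

*(b) For every fixed-base serial chain of spherical joints and almost all inertial parameters, $\mu\ge10\,T-O(N^2)$.*

The implied constants do not depend on the robot.

### B. Upper bounds

**Lemma 1** (Brockett and Dobkin [10]; see App. A). *For every $c$ and $\varepsilon>0$ there is an $n$ such that an $n\times c$ matrix and a $c\times n$ matrix can be multiplied with at most $(1+\varepsilon)n^2$ non-scalar multiplications.*

*Proof of Theorem 1(a).* Fix $i$, a case, and a retained component. Its values $\Phi_i(\boldsymbol u_k,\boldsymbol u_j)$ for $k\prec j\prec i$ fill a staircase region of a matrix product with inner dimension 18. Cover the matrix with $n\times n$ tiles, and apply Lemma 1 to the full tiles inside the region. The other $O(nd)$ entries are computed directly. The total cost is $(1+\varepsilon)W+O_\varepsilon(Nd)$.

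Each $\boldsymbol s_l$ is the sum of the $\boldsymbol u_{l'}$ from the start of its run to $l$. So $\Phi_i(\boldsymbol s_k,\boldsymbol s_j)$ is a sum of values $\Phi_i(\boldsymbol u_{k'},\boldsymbol u_{j'})$. A pair with $k'\not\prec j'$ lies within one run, and contributes zero unless $j'$ starts that run. There are at most $d$ such pairs for each $i$, and we compute them directly. ∎

This argument also shows that the outputs span at most $W+O(Nd)$ dimensions.

*Proof of Theorem 2(a).* For three DoFs in distinct joints, Algorithm 1 of Ref. [1] computes twelve values up to sign. For a fixed DoF of $i$, each is an inner product, of length at most 12, between a vector indexed by the DoF of $k$ and one indexed by the DoF of $j$. Derivatives w.r.t. distinct joints commute, so Eq. 4 still holds and makes the two entries of $\partial M/\partial q$ redundant. Tile the other ten as above. ∎

### C. Lower bound without parallel axes

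The outputs are trigonometric polynomials in $q$. The *coefficient at frequency $\nu$* is the coefficient of $\exp(\sqrt{-1}\,\nu\cdot q)$.

**Lemma 2.** *Let joints $1,\dots,p$ be consecutive, with no two neighboring axes parallel. Let the real vector $r$ be fixed in the body before joint 1, with $r\times\omega_1\ne0$. Let the real vector $r'$ be fixed in body $p$, with $r'\times\omega_p\ne0$. Then $r\cdot r'$ has degree at most one in each angle, and a nonzero coefficient at every $\sigma\in\{\pm1\}^p$.*

*Proof.* For a unit vector $n\perp\omega$, put $e^\pm=(n\mp\sqrt{-1}\,\omega\times n)/\sqrt2$. Rotation by $q$ about $\omega$ is
$$\omega\omega^\top+\exp(\sqrt{-1}\,q)\,e^+(e^-)^\top+\exp(-\sqrt{-1}\,q)\,e^-(e^+)^\top.$$
With all vectors taken at $q=0$ and the dot product extended bilinearly, the coefficient at $\sigma$ is
$$(r\cdot e_1^{\sigma_1})\ \prod_{l<p}\big(e_l^{-\sigma_l}\cdot e_{l+1}^{\sigma_{l+1}}\big)\ (e_p^{-\sigma_p}\cdot r').$$
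The end factors are nonzero by hypothesis. Changing $n$ only changes phases. Taking $n$ normal to two neighboring axes shows that each middle factor has modulus $(1\pm\omega_l\cdot\omega_{l+1})/2\ne0$. ∎

We use the following *test inertia*. All parameters vanish, except that each leaf $n$ has rotational inertia $r_nr_n^\top$. Here $r_n$ is fixed in body $n$ and is neither parallel nor perpendicular to $\omega_n$.

**Lemma 3.** *Consider a tree with no parallel joints and with the test inertia. Let $a\prec b$, and let $J$ be a set of strict descendants of $a$ such that $b\notin J$ and $J\cup\{b\}$ lies on one path. The functions $\partial^JM_{ab}$, over all such $(a,b,J)$, are linearly independent together with the constant $1$.*

*Proof.* Take a nontrivial relation. Choose a path to a leaf that contains all indices of some term that occurs, and label its joints $1,\dots,n$. Consider frequencies $\nu$ supported on this path with $\nu_n\ne0$. The constant, the other leaves, and the terms with an index off the path contribute nothing at $\nu$.

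Leaf $n$ contributes $y_ay_b$ to $M_{ab}$, where $y_l=\omega_l\cdot r_n$. The coefficient of the relation at $\nu$ is therefore
$$\sum_{a<b}P_{ab}(\sqrt{-1}\,\nu)\ \widehat{y_ay_b}(\nu)=0.$$
Each $P_{ab}$ is a polynomial of degree at most one in each of the variables $a+1,\dots,n$, and they are not all zero.

Choose $(a,b)$ lexicographically least with $P_{ab}\ne0$. For arbitrary signs $\sigma_l$, set
$$\nu_l=0\ \ (l\le a),\qquad \nu_l=\sigma_l\ \ (a<l\le b),\qquad \nu_l=2\sigma_l\ \ (l>b).$$
A product $y_{a'}y_{b'}$ with $a'>a$ does not involve $q_{a+1}$. One with $a'=a$ and $b'>b$ has degree at most one in $q_{b+1}$. Only the term $(a,b)$ survives.

The coefficient $\widehat{y_ay_b}(\nu)$ is the product of the coefficients of $y_a$ and $y_b$ at the signs $\sigma$. It is nonzero by Lemma 2 and because $y_n$ is a nonzero constant. So $P_{ab}$ vanishes on a grid with two values per variable. This forces $P_{ab}=0$, a contradiction. ∎

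For a triple and a joint $l\prec k$, put $\pi_a=\partial_b\partial_cM_{la}$. We have $\partial_lM_{ab}=0$, since joint $l$ moves the subtree of $k$ rigidly. The Christoffel formula $\partial^2\tau_a/\partial\dot q_b\partial\dot q_l=\partial_lM_{ab}+\partial_bM_{la}-\partial_aM_{lb}$ then gives the second of the identities
$$\frac{\partial H_a}{\partial\ddot q_l}=\pi_a,\qquad \frac{\partial X_{ab}}{\partial\dot q_l}=\pi_a-\pi_b.\tag{11}$$

**Lemma 4.** *Under the hypotheses of Lemma 3, the nine components of $\Phi_i(\boldsymbol s_k,\boldsymbol s_j)$, over all triples with $k$ not on the base, are linearly independent.*

*Proof.* By Eqs. 4 and 7, the span of the nine components contains the nine functions
$$A_1=\partial_jM_{ki},\quad A_2=\partial_iM_{kj},\quad \dot A_1,\quad \dot A_2,\quad X_{ik}-X_{ki},\quad X_{jk}-X_{kj},\quad H_k,\ H_j,\ H_i.$$
It suffices to prove these independent. Take a relation among them, and let $l$ range over the joints on the base. By Lemma 3, the functions $\pi_a$ of all triples beyond $l$ are independent.

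By Eq. 11, differentiating w.r.t. $\ddot q_l$ shows that no $H_a$ occurs. Differentiating w.r.t. $\dot q_l$ then shows that neither difference occurs, because $\partial\dot A/\partial\dot q_l=\partial_lA=0$. The rest of the relation splits by degree in $\dot q$. It says that one combination of the $A$'s is zero and another is constant. Both are trivial by Lemma 3. ∎

### D. Lower bound with parallel axes

*Proof of Theorem 1(b).* By Eq. 3, it suffices to find $W-O(Nd)$ linear combinations of outputs that are independent at some inertia.

*Step 1: A family for Case A.* Let $\theta_l$ be the sum of the joint angles from the start of the run of $l$ to $l$. Form a tree $\mathcal T'$ on the same joints, in which the parent of $l$ is the parent of the first joint of its run. The orientation of body $l$ is that of its parent in $\mathcal T'$, rotated by $\theta_l$ about $\omega_l$. So when all masses and first moments vanish, the robot in the coordinates $\theta$ has the Lagrangian of a robot with tree $\mathcal T'$ and no parallel joints.

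The change from $q$ to $\theta$ is linear and unimodular. Hence, for any inertia, the SO derivatives in $\theta$ are fixed linear combinations of the outputs. Let $\mathcal F_1$ consist of the nine combinations $\Phi$ of these derivatives for each triple of $\mathcal T'$ whose first joint is not on the base.

A joint $i$ in the $\kappa$-th run of its path ends $\binom{\kappa}{2}-O(d)$ such triples, and at most $\binom\kappa2$ triples of Case A. Thus $|\mathcal F_1|\ge9T_A-O(Nd)$. By Lemma 4, $\mathcal F_1$ is independent at the test inertia $I^0$ of $\mathcal T'$.

*Step 2: A family for Cases B and C.* Take a joint $i$, a parallel joint $l\prec i$, and a twisted joint $h\prec i$. Require that $h$ is not on the base, and that the numbers of the runs of $h$ and $l$ along the path differ by at least two. This excludes at most four $h$ for each $(l,i)$.

Let $\mathcal F_2$ contain the seven retained components of $\Phi_i(\boldsymbol u_h,\boldsymbol u_l)$ if $h\prec l$, and the five of $\Phi_i(\boldsymbol u_l,\boldsymbol u_h)$ if $l\prec h$. By bilinearity they are linear combinations of outputs, and $|\mathcal F_2|\ge7T_B+5T_C-O(Nd)$.

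*Step 3: Choice of inertia.* Add to $I^0$ a first moment $\delta\eta_n$ in each body $n$, where $\eta_n\ne0$ is fixed in the body and perpendicular to $\omega_n$. The masses remain zero. Then
$$G_i=\delta\,\omega_i\times\sum_{n\succeq i}\eta_n=\delta\,\partial_i\sum_n\eta_n.$$
So $\delta^{-1}\mathcal F_2$ does not depend on $\delta$, while $\mathcal F_1$ tends to its value at $I^0$ as $\delta\to0$. Independence is an open condition, so it suffices to prove it for the limiting family.

Suppose that this family satisfies a nontrivial relation. By Step 1, the relation involves $\mathcal F_2$.

*Step 4: Isolating $i$ and $l$.* Among the terms from $\mathcal F_2$ that occur, choose one whose last joint $i$ is minimal under $\prec$. Average the relation over all $q_n$ with $n\not\preceq i$. This operation only deletes Fourier monomials, and it commutes with $d/dt$.

A term with last joint $i'\not\preceq i$ is a derivative w.r.t. $q_{i'}$, because its factors $\omega_h$ and $t_l$ do not involve $q_{i'}$. It therefore averages to zero. The remaining terms from $\mathcal F_2$ have last joint $i$, with $G_i/\delta$ replaced by $G=\omega_i\times\eta_i$.

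Call a joint on the path to $i$ a *junction* if the next joint on that path is twisted. The junctions are exactly the strict ancestors of $i$ in $\mathcal T'$. In the coordinates $\theta$:

- $\omega_h$ depends only on junction angles.
- $t_l$ depends on junction angles and on $\theta_{\lambda(l)}$, in which its frequencies are $\pm1$.
- $G$ depends on junction angles and on $\theta_i$, in which its frequencies are $\pm1$.

Thus every Fourier monomial of a term with parallel joint $l$ involves exactly two non-junction angles, $\theta_{\lambda(l)}$ and $\theta_i$. The joints $\lambda(l)$ and $i$ lie on no common path of $\mathcal T'$. In contrast, every monomial from $\mathcal F_1$ at $I^0$ involves only one path of $\mathcal T'$. The terms for each $l$ must therefore sum to zero separately.

By formal independence of the retained components, for some $l$ we obtain a nontrivial relation
$$\sum_{h}\sum_{\alpha,\beta,\gamma}c_{h\alpha\beta\gamma}\det\big(\omega_h^{(\alpha)},t_l^{(\beta)},G^{(\gamma)}\big)=0.\tag{12}$$

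*Step 5: Isolating one bracket.* Rescaling time lets us assume that $\alpha+\beta+\gamma$ is the same in every term. Choose $(\beta,\gamma)$ lexicographically largest among the terms that occur, and put $Y=\sum_hc_{h\alpha\beta\gamma}\,\omega_h$.

Differentiate Eq. 12 w.r.t. $\theta_{\lambda(l)}^{(\beta)}$ if $\beta>0$, and then w.r.t. $\theta_i^{(\gamma)}$ if $\gamma>0$. The result is $\det(Y^{(\alpha)},t',G')=0$, where $t'$ is $t_l$ or $\omega_l\times t_l$, and $G'$ is $G$ or $\omega_i\times G$.

The angles $\theta_{\lambda(l)}$ and $\theta_i$ turn $t'$ and $G'$ freely in the planes normal to $\omega_l$ and $\omega_i$, without changing those axes or $Y^{(\alpha)}$. Point $G'$ along a common normal of the two axes, and $t'$ along $\omega_l\times G'$. It follows that
$$Y^{(\alpha)}\cdot\omega_l=0\quad\text{identically}.\tag{13}$$

*Step 6: Contradiction.* Let $z_1,z_2,\dots$ be the directions of the runs along the path, and let $\varphi_1,\varphi_2,\dots$ be the junction angles. They form a chain to which Lemma 2 applies. Write $\omega_l=z_u$ and $Y=\sum_pc_pz_p$, where $p\ge2$ and $|p-u|\ge2$.

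Suppose $\alpha=0$. By Lemma 2, $z_p\cdot z_u$ depends on exactly the angles with index strictly between $p$ and $u$. Take $p$ farthest from $u$ with $c_p\ne0$. Its term involves an angle that occurs in no other term, which contradicts Eq. 13.

Suppose $\alpha>0$. Take the largest $p$ with $c_p\ne0$, and differentiate Eq. 13 w.r.t. $\varphi_{p-1}^{(\alpha)}$. This gives $(z_{p-1}\times z_p)\cdot z_u=0$ identically. The cross product is nonzero, fixed in the body between these two axes, and perpendicular to both. This contradicts Lemma 2, applied to joints $p,\dots,u-1$ if $u>p$, and to joints $u+1,\dots,p-1$ if $u<p$. ∎

### E. Spherical joints

For spherical joints Eq. 8 fails, and this accounts for the tenth multiplication.

*Proof of Theorem 2(b).* Let the only nonzero inertia be a rotational inertia $\bar I=rr^\top$ in body $N$. As state coordinates, use the absolute orientations $R_l$, the absolute angular velocities, and their time derivatives.

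Consider three DoFs of joints $1<k<j<i<N$. Their axes $\omega_k,\omega_j,\omega_i$ are columns of $R_k,R_j,R_i$. For this inertia, only angular parts enter the formulas of Ref. [1]. Each output is therefore trilinear in the three columns, with coefficients that depend only on $R_N$ and the angular velocities and accelerations.

The constant $1$ and the nine entries of a rotation matrix are linearly independent on $SO(3)$. Distinct choices of DoFs involve distinct products of such entries, so every linear relation splits over these choices. It remains to show, for one choice, that $Z$ and the nine combinations $\Phi_i$ of outputs are independent.

Restrict each joint to rotations about one body-fixed axis, using the chosen DoFs for $k,j,i$. Choose the reference configuration and the other axes so that no joint is parallel and $\bar I$ is a test inertia. The outputs then restrict to those of a revolute chain. There $Z=0$, while the nine components are independent by Lemma 4. It thus suffices to find one state of the spherical chain with $Z\ne0$.

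Let only joint $k$ move, with angular velocity $\Omega$, and take $\ddot q=0$.

- Changing $q_k$ rotates the whole moving part rigidly, so $X_{ij}=X_{ji}=0$.
- For $a=i,j$ we have $\tau_a=\omega_a\cdot(\Omega\times\bar I\Omega)=-\partial_a(\tfrac12\Omega^\top\bar I\Omega)$. Hence $\partial_j\tau_i=\partial_i\tau_j$ for all $\Omega$, and $X_{ik}=X_{jk}$.

Therefore $Z=-D$. The formula for $D$ in Eq. 10 still applies, because $D$ involves derivatives only along the chosen DoFs of the resting joints $j$ and $i$. Substituting $\dot x_a=\Omega\times x_a$ gives
$$Z=2\,\omega_k\cdot(\Omega\times w_{ji}).$$
The vector $w_{ji}$ is not identically zero, since $\Gamma_i$ is not. It does not depend on $R_k$ or $\Omega$, so these can be chosen to make $Z\ne0$. Eq. 3 completes the proof. ∎

## V. Efficient Implementation and Total Operation Count

**Theorem 3.** *(a) For every fixed-base revolute tree, $L\le84\,T+O(Nd)$.*

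*(b) For almost every serial revolute chain, over both geometry and inertial parameters, every program uses at least $12\,T-O(N^2)$ additions and subtractions, and $L\ge21\,T-O(N^2)$.*

### A. Algorithm

By Eqs. 1, 5 and 6, $X_{kj}$ and $H_k$ are linear in $\boldsymbol s_k$ and do not involve its time derivatives. The same holds for $X_{jk}$ and $H_j$ with $\boldsymbol s_j$. Together with Eq. 10, this writes each component of $\Phi_i$ as the inner product of a vector indexed by one joint with a *pair vector* indexed by the other two. The length is three for $\Gamma_i,\Gamma_k,X_{ij},D$, and six for the other five.

**Algorithm 1**

1. Compute all $\boldsymbol s_l,\dot{\boldsymbol s}_l,\ddot{\boldsymbol s}_l$ and all subtree moments.
2. For each pair $l\prec i$, compute the pair vectors and the outputs with a repeated joint. Also compute the outputs that involve only one joint.
3. For each triple, evaluate the nine inner products. Then form
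$$\Gamma_i+\Gamma_i,\qquad \Gamma_k+\Gamma_k,\qquad \Gamma_k\pm\Gamma_i,\qquad H_i=H_j+E,$$
$$X_{ki}=X_{kj}-D,\qquad X_{ik}=X_{jk}+X_{ij}+X_{ij}-D.$$

*Proof of Theorem 3(a).* Steps 1 and 2 cost $O(Nd)$. The inner products of a triple take $4\cdot3+5\cdot6=42$ multiplications and 33 additions. The rest of Step 3 takes nine additions. ∎

### B. Lower bound on additions

*Proof of Theorem 3(b).* We use a standard observation on additive complexity [9]. Every nonzero computed value is a constant times a product of integer powers of inputs and results of additions or subtractions. Suppose no nontrivial product $\prod f^{e_f}$ of certain outputs is constant. Then the number of those outputs is at most the number of additions and subtractions plus $4N$.

We apply this to the twelve values in Eq. 9, over all triples with $k\ge3$ and $j\ge k+2$. A constant product implies
$$\sum_fe_f\Big(\prod_{f'\ne f}f'\Big)\,df=0,\tag{14}$$
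where $df$ is the differential w.r.t. the state. For fixed integers $e$, Eq. 14 is an analytic condition on the connected space of models. It holds either for all models or on a null set. There are countably many $e$, so it suffices to show that $e=0$ if Eq. 14 holds for all models.

To prove $e_f=0$, we find a model and state where $f=0$, $df\ne0$, and the other values are nonzero. Let the only nonzero inertia be a symmetric rotational inertia $\bar I$ in body $N$. As the model varies, $\bar I$ and the directions $\omega_l$ are arbitrary. Scaling $\omega_l$ and inversely scaling $\dot q_l,\ddot q_l$ only rescales the outputs, so we may treat the $\omega_l$ as unconstrained vectors.

App. B shows that every nonzero combination of $\partial_jM_{ki}$ and $\partial_iM_{kj}$, or of $\pi_k,\pi_j,\pi_i$, is an irreducible polynomial in $(\omega,\bar I)$. By Lemma 3, these five functions are linearly independent.

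*The values $X$ and $H$.* By Eq. 11, the coefficients of $\dot q_1$ and $\dot q_2$ in $X_{ab}$ are $P(\omega_1)$ and $P(\omega_2)$, where $P=\pi_a-\pi_b$ is viewed as a function of $\omega_l$. Suppose two distinct $X$'s are proportional as linear forms in $\dot q$, for all $(\omega,\bar I)$. Then $P(\omega_1)P'(\omega_2)=P(\omega_2)P'(\omega_1)$, and unique factorization makes $P'$ a constant multiple of $P$.

The two values must then be $X_{ak}$ and $X_{ka}$ for one triple, with ratio $-1$. This contradicts Eq. 7, since $\partial_cM_{ka}$ is not constant. The same factorization argument shows that the linear parts of the $H$'s in $\ddot q$ are pairwise non-proportional.

Fix a generic $(\omega,\bar I)$. The equations $X=0$ and $H=0$ define distinct affine hyperplanes in $(\dot q,\ddot q)$. A generic point of one of them is a state of the required kind. All their exponents thus vanish, and we divide these factors out of Eq. 14.

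*The other four values.* These are pairwise non-proportional irreducible polynomials $f=\omega_k\cdot Q$, with $Q$ depending only on $\omega_j,\omega_i,\bar I$. Since $f$ is linear in $\omega_k$, its real zeros are Zariski dense in its zero set. At a generic real zero the other values are nonzero, and so is
$$\partial_{k+1}f=\omega_{k+1}\cdot(Q\times\omega_k).$$
Hence $e=0$, which proves the bound on additions.

Almost every geometry has no parallel joints. Theorem 1(b) and Fubini's theorem then supply $9T-O(N^2)$ multiplications and divisions for almost every model. ∎

## VI. Comparison of Operation Counts

For three distinct joints, the innermost loop of IDSVA SO [1] evaluates 16 distinct inner products of length six and adds four pairs of them. In six of these products, one vector has three identically zero components, which generated code can skip. Table I lists both counts.

**Table I.** Leading cost per triple for a serial revolute chain with no parallel joints.

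| Method | Multiplications | Additions | Total |
|---|---|---|---|
| IDSVA SO as printed | 96 | 84 | 180 |
| IDSVA SO, zeros skipped | 78 | 66 | 144 |
| Algorithm 1 | 42 | 42 | 84 |
| Theorem 1(a) | $9+\varepsilon$ | not counted | not counted |
| Lower bound, almost every model | 9 | 12 | 21 |

For serial chains with generic inertia and $N\to\infty$, Theorems 1 and 2 give the following values.

- With no parallel joints, $\mu\sim\tfrac32N^3$.
- If twisted and parallel joints alternate, with distinct axes, $\mu\sim\tfrac78N^3$.
- If all axes are parallel and distinct, $\mu=O(N^2)$.
- If all joints are spherical, $\mu\sim45N^3$.

These are operation counts, and no run-times were measured. The tiles in Lemma 1 are far too large for practical robots and require many additions. Algorithm 1 does not use them.

## VII. Conclusions

This paper determined the leading number of multiplications needed for the SO partial derivatives of ID, for revolute trees and spherical chains with generic inertia. For revolute trees with distinct consecutive axes, the geometry enters only through the pattern of parallel joints. For almost every serial revolute chain, no arithmetic program can reduce the leading operation count of IDSVA SO by more than a factor of $180/21<8.6$. Algorithm 1 attains a factor above 2.1 over the printed algorithm, and 1.7 when zeros are skipped. The optimal total count, between 21 and 84 per triple, remains open.

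## Appendix A: Thin Matrix Products

Lemma 1 is known, and we include a proof for completeness.

Consider $K$ inner products $a_sc_s+b_sd_s$. Put $A=\sum_t(a_t-b_t)$ and $B=\sum_td_t$. Then
$$(A+b_s)(B+c_s)-AB=a_sc_s+b_sd_s+(\text{cross terms}),$$
where each cross term multiplies a left entry and a right entry from different inner products. Apart from cross terms, $K+1$ multiplications therefore suffice.

Now take $K$ products of $n\times2$ by $2\times n$ matrices, with $n=m^K$ and $m=4K^2$. For $\alpha,\beta\in\{1,\dots,m\}^K$, select from product $s$ the entry whose row and column indices are $\alpha$ and $\beta$ with their $s$-th coordinates exchanged. Each entry is selected exactly once. Apply the identity above to each group of $K$ selected entries.

A cross term between the row in product $s$ and the column in product $t\ne s$ does not depend on $\alpha_s$. So there are at most $4K^2n^2/m=n^2$ distinct cross terms, and the $K$ products cost at most $(K+2)n^2$ multiplications.

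A $Kn\times2$ by $2\times Kn$ product consists of $K^2$ such blocks, and thus costs at most $1+2/K$ multiplications per entry. The algorithm is bilinear, so it can be applied recursively. With $p$ levels, it handles inner dimension $2^p\ge c$ at $(1+2/K)^p$ multiplications per entry. Take $K$ large. ∎

## Appendix B: Irreducibility

Use the inertia of Sec. V-B, so that $M_{ab}=\omega_a^\top\bar I\omega_b$. Let $S_a$ be the matrix of $\omega_a\times$, and put $K=S_i\bar I-\bar IS_i$. Then
$$\partial_jM_{ki}=\omega_k^\top S_j\bar I\omega_i,\qquad \partial_iM_{kj}=\omega_k^\top K\omega_j,$$
$$\pi_i=\omega_l^\top S_kS_j\bar I\omega_i,\qquad \pi_j=\omega_l^\top S_kK\omega_j,\qquad \pi_k=\omega_l^\top(S_jK-KS_j)\omega_k.$$
Let $f$ be a nonzero combination of the first two or of the last three. It is linear in $\bar I$ and in each of its vectors, and invariant under rotations.

Suppose $f=f_1f_2$, where $f_1$ contains $\bar I$ and $f_2$ is not constant. The factors are multilinear in disjoint sets of arguments, and are unique up to scale given those sets. They are therefore invariant, since $SO(3)$ has no nontrivial characters.

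No nonzero invariant is linear in a single vector, or bilinear in a vector and a symmetric matrix. Up to scale, either $f_1=\operatorname{tr}\bar I$, or $f$ has four vector arguments and
$$f_2=\omega_a\cdot\omega_b,\qquad f_1=\alpha\,\omega_c^\top\bar I\omega_e+\beta\,(\operatorname{tr}\bar I)\,\omega_c\cdot\omega_e.$$

At $\bar I=|\omega_i|^2\mathbf 1-\omega_i\omega_i^\top$, both $\bar I\omega_i$ and $K$ vanish, so $f_1$ must vanish. This leaves only $f_1=\omega_c^\top\bar I\omega_i$, up to scale and relabeling.

At $\bar I=\mathbf 1$, $f$ would then be a nonzero multiple of $(\omega_a\cdot\omega_b)(\omega_c\cdot\omega_i)$. But $K=0$ there, so $f$ is a multiple of
$$\pi_i=(\omega_l\cdot\omega_j)(\omega_k\cdot\omega_i)-(\omega_l\cdot\omega_i)(\omega_k\cdot\omega_j).$$
The three pairings of four vectors are linearly independent, which gives a contradiction. ∎
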